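\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\vol}{\operatorname{vol}}

\title{A Universal Limit on Estimating Riemannian Invariants\\ from Gaussian-Noisy Data in High Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which intrinsic invariants of a closed connected submanifold $M\subset\R^D$ of dimension $d\ge2$ can be estimated accurately from $N$ uniform samples corrupted by Gaussian noise of known level $\sigma\le1$. The manifolds are bounded, with reach bounded below and $k\ge3$ bounded derivatives. For $D\ge10d^2+29d+11$ we prove a dichotomy that covers every real-valued isometry invariant, with no regularity assumed. An invariant determined by the diffeomorphism type has exponentially small minimax risk. Every other invariant has risk at least $(\log N)^{-(2k-2)-o(1)}$ at fixed $\sigma$, once the bounds defining the class are generous enough. The proof joins any two analytic metrics on a manifold by a chain of submanifolds in which neighbors are either isometric or statistically indistinguishable. The exponent is optimal. For $D\ge d+2$ and sufficiently large classes, the volume, each nonzero Laplace--Beltrami eigenvalue and, if $d\ge3$, the total scalar curvature have minimax risk of exact order $(\log\log N/\log N)^{2k-2}$ at fixed $\sigma$. In an explicit range of small noise levels, the universal lower bound and these three rates all have order $(\sigma^2/\log N)^{k-1}$.
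\end{abstract}

\section{Introduction}
When data are modeled as noisy samples from a submanifold $M\subset\R^D$, many quantities of interest depend only on the induced Riemannian metric. Volume, diameter, Laplace--Beltrami eigenvalues, isoperimetric constants and curvature bounds are examples. \citet{Chen2026} ask which geometric structure can be recovered, and how accurately, when the uniform measure on $M$ is convolved with Gaussian noise of level $\sigma$. They estimate tangent spaces and the second fundamental form from derivatives of the noisy density. Their bounds contain a term of order $\sigma$ or $\sigma^2$ that does not decrease with the sample size $N$.

One body of work concerns the set $M$ itself. At fixed $\sigma$, \citet{Genovese2012} prove logarithmic upper and lower bounds in a truncated Hausdorff loss. \citet{Fefferman2023} treat large noise, and \citet{Capitao2023} treat noise of unknown law. For $C^2$ manifolds, \citet{Qiao2026} find the sharp Hausdorff rate when $\sigma$ decreases at a critical speed. Tangent spaces and curvature under bounded noise are studied by \citet{Aamari2019}.

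A second body of work concerns particular invariants. Homology can be recovered with exponentially small error probability, even under Gaussian noise \citep{Balakrishnan2012}. For noiseless samples, minimax rates are known for geodesic distances \citep{AriasCastro2020} and for eigenpairs of weighted Laplacians \citep{GarciaTrillos2025}.

These results leave open whether some useful Riemannian quantity is much easier to estimate than the manifold. A lower bound for the set does not exclude this. Indeed, the trace of the covariance matrix of the uniform measure is invariant under rigid motions and can be estimated at rate $N^{-1/2}$. One might hope for an intrinsic quantity with the same property, especially since uniform sampling ties the distribution of the data to the metric.

We show that in high codimension there is no such quantity, apart from invariants of the diffeomorphism type. We also determine the best exponent of $\log N$ that any other invariant can have, and show that several classical invariants attain it.

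The lower bound combines two kinds of moves. An invariant cannot distinguish isometric embeddings, and the data cannot distinguish suitably paired oscillating embeddings. We prove that alternating these moves leads from any analytic metric to any other. Oscillating pairs already appear in \citet{Genovese2012}. Our oscillations are the twists of \citet{Nash1954}, and the isometric moves use \citet{Nash1956}, \citet{Gunther1989} and \citet{Moser1965}. The main difficulty is to make the two members of a pair have prescribed metrics, exactly the same normalized volume measure, and the same resonances between their oscillations. For the upper bound we use a denoised method of moments, as in \citet{Wu2020}. The gain over the tangent-space error comes from a quadratic expansion, a mechanism familiar in functional estimation \citep{Bickel1988}.

Section~\ref{sec:prelim} fixes the model and the analytic tools. Section~\ref{sec:chain} describes the metric changes that the noise conceals. Section~\ref{sec:pop} gives a population-level stability theorem, and Section~\ref{sec:sample} derives the minimax bounds. Theorems are proved in Section~\ref{sec:proofs} and lemmas in the appendices.

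\subsection{Main Results}
Fix $d\ge2$ and $k\ge3$. Let $\cM(\Lambda)$ be the class of closed connected $d$-dimensional submanifolds of $\R^D$ whose size, inverse reach and local $C^k$ norms are at most $\Lambda$ (Definition~\ref{def:class}). We observe $N\ge16$ independent copies of
\[
Y=X+\sigma Z,\qquad X\sim P_M,\quad Z\sim\mathcal N(0,I_D),
\]
where $P_M$ is the uniform probability measure on $M$, $Z$ is independent of $X$, and $\sigma\in[N^{-1},1]$ is known. A \emph{Riemannian invariant} is any real function $F$ on isometry classes of closed connected smooth Riemannian $d$-manifolds. Its minimax risk is
\[
\cR_\Lambda(F)=\inf_{\widetilde F}\sup_{M\in\cM(\Lambda)}\E\,|\widetilde F-F(M)|.
\]
We call $F$ \emph{topological} if it depends only on the diffeomorphism type. With $L=\log N$, define
\begin{equation}\label{eq:scales}
h=\frac{\log(1+\sigma\sqrt L)}{L},\qquad
\ell=\min\Big\{\frac{\sigma}{\sqrt L},\ \frac1{L\log^2L}\Big\},
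\end{equation}
and put $D_0=10d^2+29d+11$ and $\eta=1/(8D+16k)$.

\begin{itemize}
\item \emph{Dichotomy} (Theorem~\ref{th:dichotomy}). If $F$ is topological, then $\cR_\Lambda(F)\le Ce^{-cN}$ for every $\Lambda$. If $F$ is not topological and $D\ge D_0$, then for all sufficiently large $\Lambda$, depending on $F$,
\[
\cR_\Lambda(F)\ge c\,\ell^{2k-2}.
\]
\item \emph{Exact rates} (Theorem~\ref{th:rates}). Let $F$ be the volume, a nonzero Laplace--Beltrami eigenvalue of fixed index, or, for $d\ge3$, the total scalar curvature. If $D\ge d+2$, $\Lambda$ is sufficiently large and $N^{-\eta}\le\sigma\le1$, then
\[
\cR_\Lambda(F)\asymp h^{2k-2}.
\]
\end{itemize}

The scales satisfy $\ell\lesssim h\lesssim\ell\log^3L$. For $N^{-\eta}\le\sigma\le L^{-1/2}(\log L)^{-2}$, both $\ell^{2k-2}$ and $h^{2k-2}$ have order $(\sigma^2/\log N)^{k-1}$, so the universal bound is attained up to a constant. At fixed $\sigma$ we have $h\asymp\log\log N/\log N$, and it is attained up to a power of $\log\log N$.

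The lower bound applies, for example, to the diameter, the injectivity radius, the Cheeger constant, the heat trace at a fixed time, and the minimum of the Ricci curvature. It also holds in any larger model, such as one with unknown sampling density or unknown noise level.

\section{Notation and Preliminaries}\label{sec:prelim}
The two lemmas of this section are proved in Appendix~\ref{app:prelim}.

\subsection{Geometric Setup and Indistinguishability}
A submanifold of reach at least $\tau$ is, near each of its points $x$, the graph of a map $f_x:B_{T_xM}(0,\tau/4)\to T_x^\perp M$. This graph contains $M\cap B(x,\tau/4)$.

\begin{definition}\label{def:class}
For $\Lambda\ge1$, the class $\cM(\Lambda)$ consists of the closed connected $C^\infty$ submanifolds $M\subset B(0,\Lambda)$ of dimension $d$ that have reach at least $1/\Lambda$ and satisfy $\|f_x\|_{C^k(B(0,1/(4\Lambda)))}\le\Lambda$ for all $x\in M$.
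\end{definition}

These classes are of the type used by \citet{Aamari2019}, and they increase with $\Lambda$. If a family of smooth embeddings of a fixed manifold is bounded in $C^k$ and uniformly bi-Lipschitz, its images lie in a single class. This follows from the inverse function theorem and the reach formula of \citet[Theorem~4.18]{Federer1959}.

Write $P_{M,\sigma}=P_M*\mathcal N(0,\sigma^2I_D)$. We call $M$ and $M'$ \emph{indistinguishable} if $\mathrm{TV}(P_{M,\sigma},P_{M',\sigma})\le N^{-2}$. The laws of the two samples are then within $1/N$ in total variation. If both manifolds belong to $\cM(\Lambda)$, Le Cam's two-point inequality gives
\begin{equation}\label{eq:lecam}
|F(M)-F(M')|\le4\,\cR_\Lambda(F).
\end{equation}

\begin{lemma}\label{lem:fourier}
There is a constant $A=A(D,\Lambda)$ such that $M,M'\in\cM(\Lambda)$ are indistinguishable whenever
\[
\Big|\int e^{i\langle\xi,x\rangle}\,d(P_M-P_{M'})(x)\Big|\le N^{-A}
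\qquad\text{for all }|\xi|\le A\sqrt L/\sigma .
\]
\end{lemma}

\subsection{Nearly Analytic Functions and Isometric Embeddings}
We need cutoff functions whose Fourier transforms decay almost exponentially. Let $\cE$ be the Denjoy--Carleman class of functions satisfying
\[
|\partial^\alpha f|\le C^{p+1}\,p!\,\log^{2p}(p+e),\qquad p=|\alpha|,
\]
on each compact set, for some $C$ and all $\alpha$. A family is \emph{$\cE$-bounded} if $C$ can be chosen uniformly over the family. We use three standard facts.
\begin{itemize}
\item The class contains the analytic functions. It is closed under derivatives, products, compositions and local inverses of maps with invertible differential. The resulting bounds depend only on those of the data and, for inverses, on a bound for the inverse differential. These properties follow from the log-convexity and growth of the sequence $\log^{2p}(p+e)$; see \citet[Section~4]{Bierstone2004}.
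\item The class contains cutoffs and partitions of unity, because $\sum_{p\ge2}1/(p\log^2p)<\infty$ \citep[Sections~1.3--1.4]{Hormander1990}.
\item Let $\omega(t)=t/\log^2(t+e^2)$, which is increasing and subadditive. An $\cE$-bounded family with supports in a fixed compact set satisfies $|\widehat f(\xi)|\le Ce^{-c\,\omega(|\xi|)}$. On a torus, this bound on the Fourier coefficients is equivalent to $\cE$-boundedness. Both statements follow by optimizing the order of differentiation.
\end{itemize}

From now on $\Sigma$ is a closed connected real-analytic $d$-manifold. Every closed smooth manifold has an analytic structure, and analytic metrics are $C^\infty$-dense among smooth ones. Tensors of class $\cE$ on $\Sigma$ are defined through analytic charts. The next lemma is Nash's embedding theorem with the uniformity that we need.

\begin{lemma}\label{lem:nash}
Let $D_1=(2d+1)(5d+11)=D_0-2d$. Every smooth metric on $\Sigma$ has an open $C^\infty$-neighborhood $\mathcal U$ on which one can choose smooth isometric embeddings $U_G:(\Sigma,G)\to\R^{D_1}$, $G\in\mathcal U$, with the following properties.
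\begin{enumerate}
\item[(a)] They are bounded in $C^k$ and uniformly bi-Lipschitz, and $G\mapsto U_G$ is continuous into $C^k$.
\item[(b)] If $G$ ranges over an $\cE$-bounded subset of $\mathcal U$, then the maps $U_G$ are $\cE$-bounded.
\end{enumerate}
\end{lemma}

\subsection{Generic Notation}
We always assume $N\ge16$ and $N^{-1}\le\sigma\le1$. Constants never depend on $N$ or $\sigma$. In the upper bounds they depend only on $d,D,k,\Lambda$ and the invariant. In the lower bounds they may also depend on the metrics being joined. We write $g_E$ for the Euclidean metric and $\Pi$ for the second fundamental form. For one-forms, $\alpha\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$.

\section{Metric Changes Concealed by the Noisy Density}\label{sec:chain}
Throughout this section $D\ge D_0$. Proofs are in Section~\ref{sec:pf-chain}.

\begin{definition}\label{def:linked}
Two metrics $g,g'$ on $\Sigma$ are \emph{linked}, written $g\approx g'$, if there are $\Lambda$ and $C$ with the following property. For every $N$ and $\sigma$ there are $M_0,\dots,M_J\in\cM(\Lambda)$, with $J\le C\ell^{-(2k-2)}$, such that $M_0$ is isometric to $(\Sigma,g)$, $M_J$ is isometric to $(\Sigma,g')$, and any two consecutive members are isometric or indistinguishable.
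\end{definition}

This is an equivalence relation, and isometric metrics are linked. Summing \eqref{eq:lecam} along the chain shows that linked metrics satisfy
\begin{equation}\label{eq:chain}
|F(g)-F(g')|\le4C\,\ell^{-(2k-2)}\,\cR_\Lambda(F)
\end{equation}
for every Riemannian invariant $F$, with $C$ and $\Lambda$ independent of $F$.

\subsection{Admissible Twists}
Appending the complex coordinate $a\rho e^{i\lambda\varphi}$ to an embedding adds exactly $a^2d\rho^2+a^2\lambda^2\rho^2d\varphi^2$ to its metric. For large $\lambda$, the noise averages over the angle $\lambda\varphi$, so the choice of $\varphi$ affects the metric much more than the noisy density. With several twists, an integer combination of the angles may fail to oscillate. The next definition requires such resonant combinations to agree for the two embeddings being compared.

\begin{definition}\label{def:adm}
Let $q\le d$. For $l=1,\dots,q$, let $K_l\subset\Sigma$ be compact, and let $\varphi_l^+,\varphi_l^-$ be real functions of class $\cE$ defined near $K_l$. This system is \emph{admissible} if every $x\in\Sigma$ has a neighborhood with two coordinate systems $z^+,z^-$ of class $\cE$ such that the following holds there. For each $j\in\Z^q$ with $j_l=0$ whenever $x\notin K_l$, either
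\begin{enumerate}
\item[(R)] $j\cdot\varphi^+-j\cdot\varphi^-$ is a constant in $2\pi\Z$, or
\item[(NR)] for each sign, some partial derivative of $j\cdot\varphi^\pm$ in the coordinates $z^\pm$ is a nonzero integer constant.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:twist}
Let $(g_t)_{0\le t\le1}$ be an $\cE$-bounded, $C^\infty$-continuous path of metrics whose normalized volume measure $\mu$ does not depend on $t$. Suppose that, for one admissible system and all $t<t'$,
\begin{equation}\label{eq:path}
g_{t'}-g_t=(t'-t)\sum_{l=1}^q\rho_l^2\big((d\varphi_l^+)^2-(d\varphi_l^-)^2\big),
\end{equation}
where the functions $\rho_l=\rho_{l,t,t'}$ are $\cE$-bounded and supported in $K_l$. Then $g_0\approx g_1$.
\end{theorem}

\subsection{Metric Change with a Fixed Volume Measure}
A shear of the tangent bundle preserves volume, and suitable shears give paths of the form \eqref{eq:path}. Composing them yields all changes that preserve the volume measure.

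\begin{theorem}\label{th:shear}
Any two metrics of class $\cE$ with the same volume measure are linked.
\end{theorem}

\subsection{Arbitrary Metric Change}
To change the total volume in Theorem~\ref{th:twist}, we must stretch every part of $\Sigma$ by the same factor. A single phase cannot do this, since it has critical points. We add a second phase near those points and match the resonances that it creates.

\begin{theorem}\label{th:scale}
If $g$ is a metric of class $\cE$, then $g\approx cg$ for every constant $c>0$.
\end{theorem}

Together with Moser's theorem on volume measures, these results give our main geometric statement.

\begin{theorem}\label{th:chain}
Let $D\ge D_0$. Any two real-analytic metrics on $\Sigma$ are linked.
\end{theorem}

\section{Population Stability of the Induced Metric}\label{sec:pop}
Here $D>d$ is arbitrary. Proofs are in Section~\ref{sec:pf-pop}. Let $\Omega=[-2\Lambda,2\Lambda]^D$. Let $\mathcal P_m$ be the set of real polynomials that have degree at most $m$ in each variable and are bounded by one in absolute value on $\Omega$. Define
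\[
\delta_m(M,M')=\sup_{p\in\mathcal P_m}\Big|\int p\,d(P_M-P_{M'})\Big|.
\]

\begin{theorem}\label{th:stability}
There are $m_0$ and $C$ with the following property. Let $m\ge m_0$, and let $M,M'\in\cM(\Lambda)$ have induced metrics $g,g'$ and satisfy $\delta_m(M,M')\le m^{-2k}$. Then there is a diffeomorphism $\Psi:M\to M'$ such that $\gamma=\Psi^*g'-g$ satisfies $|\gamma|_g\le1/2$ and
\[
\|\gamma\|_{H^1(M)}\le Cm^{-(k-1)},\qquad
\Big|\int_M\langle\gamma,T\rangle\,dP_M\Big|\le Cm^{-(2k-2)}\|T\|_{C^{k-2}}
\]
for every symmetric two-tensor $T$.
\end{theorem}

In the proof, the two manifolds differ in $L^2$ by $O(m^{-k})$, and their tangent spaces by $O(m^{-(k-1)})$. Averages of the metric are therefore accurate to the square of the tangent-space bound.

Let $0=\nu_0<\nu_1\le\cdots$ be the Laplace--Beltrami eigenvalues, and let $\mathcal S=\int\operatorname{Scal}\,d\vol$ be the total scalar curvature.

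\begin{corollary}\label{co:stability}
Let $F$ be $\vol$, $\mathcal S$, or $\nu_r$ for a fixed $r\ge1$. Then $F$ is bounded on $\cM(\Lambda)$. Under the hypotheses of Theorem~\ref{th:stability},
\[
|F(M)-F(M')|\le Cm^{-(2k-2)}.
\]
\end{corollary}

No spectral gap is required for the eigenvalues.

\section{Sample-Level Estimators and Minimax Bounds}\label{sec:sample}
The theorems below are proved in Section~\ref{sec:pf-sample}, and the lemma in Appendix~\ref{app:sample}.

\subsection{Moment Estimators}
For a real polynomial $p$, define the real polynomial $p^\sharp(y)=\E\,p(y+i\sigma Z')$, where $Z'\sim\mathcal N(0,I_D)$.

\begin{lemma}\label{lem:moments}
Let $M\in\cM(\Lambda)$ and $p\in\mathcal P_m$. Then $\E\,p^\sharp(Y)=\int p\,dP_M$, and $\E\,p^\sharp(Y)^2$ is bounded in terms of $m$ and $D$. Moreover, there is $c_1=c_1(D)>0$ such that $\E\,p^\sharp(Y)^2\le CN^{1/4}$ whenever $m\le c_1/h$.
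\end{lemma}

Let $T_\alpha$, $\alpha\in\{0,\dots,m\}^D$, be the tensor Chebyshev polynomials of $\Omega$. Let $\widetilde t_\alpha$ be the sample mean of $T_\alpha^\sharp$. Fix a countable subfamily of $\cM(\Lambda)$ whose moment vectors $(\int T_\alpha\,dP_M)_\alpha$ are dense among those of the whole class. Let $\widetilde M$ be its first member that minimizes
\[
M'\longmapsto\max_\alpha\Big|\int T_\alpha\,dP_{M'}-\widetilde t_\alpha\Big|
\]
to within $1/N$. We estimate $F(M)$ by $F(\widetilde M)$. The Chebyshev coefficients of any $p\in\mathcal P_m$ are at most $2^D$ in absolute value, so
\begin{equation}\label{eq:mindist}
\delta_m(M,\widetilde M)\le2^D(m+1)^D\Big(2\max_\alpha\Big|\widetilde t_\alpha-\int T_\alpha\,dP_M\Big|+\frac1N\Big).
\end{equation}

\subsection{Minimax Error Bounds}

\begin{theorem}\label{th:dichotomy}
Let $d\ge2$ and $k\ge3$, and let $F$ be a Riemannian invariant. The following bounds hold for all $N\ge16$ and $\sigma\in[N^{-1},1]$.
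\begin{enumerate}
\item[(i)] If $F$ is topological, then for every $D>d$ and every $\Lambda$ there are $C,c>0$ such that $\cR_\Lambda(F)\le Ce^{-cN}$.
\item[(ii)] If $F$ is not topological and $D\ge D_0$, then there are $\Lambda_0$ and $c>0$ such that $\cR_\Lambda(F)\ge c\,\ell^{2k-2}$ for every $\Lambda\ge\Lambda_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:rates}
Let $d\ge2$, $k\ge3$ and $D\ge d+2$. Let $F$ be $\vol$, or $\nu_r$ for a fixed $r\ge1$, or, if $d\ge3$, $\mathcal S$. For all sufficiently large $\Lambda$ there are $c,C>0$ such that
\[
c\,h^{2k-2}\le\cR_\Lambda(F)\le C\,h^{2k-2}
\qquad\text{for all }N\ge16,\ \sigma\in[N^{-\eta},1].
\]
The upper bound is achieved by $F(\widetilde M)$ with $m=\lfloor c_1/h\rfloor$.
\end{theorem}

For $d=2$, the Gauss--Bonnet theorem places $\mathcal S$ under Theorem~\ref{th:dichotomy}(i).

\begin{remark}[The role of flexibility]
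The dichotomy can fail on rigid families. A closed hypersurface with positive definite second fundamental form is determined up to congruence by its metric, by the theorems of Cohn-Vossen ($d=2$) and Beez--Killing ($d\ge3$). On this family, $\operatorname{tr}\operatorname{Cov}(X)=\operatorname{tr}\operatorname{Cov}(Y)-D\sigma^2$ is an isometry invariant. It is not topological, yet it can be estimated at rate $N^{-1/2}$.
\end{remark}

\begin{remark}[Limitations]
We have not optimized $D_0$ or $\eta$, and $\widetilde M$ is not claimed to be efficiently computable. We do not know whether $\ell$ can be replaced by $h$ in Theorem~\ref{th:dichotomy}(ii). At fixed $\sigma$ this would improve the bound by a factor $(\log\log N)^{6k-6}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:chain}}\label{sec:pf-chain}

\subsubsection{Proof of Theorem~\ref{th:twist}}
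\begin{proof}
For a large constant $B$, set
\[
\lambda=\lceil B/\ell\rceil,\qquad a=\lambda^{-k},\qquad\varepsilon=a^2\lambda^2=\lambda^{-(2k-2)}.
\]
Divide $[0,1]$ into $\lambda^{2k-2}$ intervals $[t,t']$ of length $\varepsilon$. It suffices to construct, for each interval, indistinguishable isometric copies of $g_t$ and $g_{t'}$ in one fixed class $\cM(\Lambda)$.

\emph{The embeddings.} Define
\[
G=g_t-\sum_l\big(a^2d\rho_l^2+\varepsilon\rho_l^2(d\varphi_l^-)^2\big).
\]
These tensors are $\cE$-bounded, and $G-g_t\to0$ in $C^\infty$ as $\lambda\to\infty$, uniformly in $t$. Cover the compact path by finitely many neighborhoods from Lemma~\ref{lem:nash}. For large $B$, each $G$ belongs to one of them. Let $U=U_G$ and
\[
\Phi^\pm=\big(U,\ a\rho_1e^{i\lambda\varphi_1^\pm},\dots,a\rho_qe^{i\lambda\varphi_q^\pm}\big):\Sigma\to\R^{D_1}\times\mathbb C^q\subset\R^D .
\]
Then $(\Phi^-)^*g_E=g_t$, and \eqref{eq:path} gives $(\Phi^+)^*g_E=g_{t'}$. Since $a\lambda^k=1$, these maps are bounded in $C^k$. They are uniformly bi-Lipschitz because $U$ is. Their images therefore lie in a class $\cM(\Lambda)$, with $\Lambda$ independent of $B$. The uniform measure on $\Phi^\pm(\Sigma)$ is $\Phi^\pm_*\mu$.

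\emph{The characteristic functions.} We claim that, with constants independent of $\lambda$ and $t$,
\begin{equation}\label{eq:cf}
\Big|\int_\Sigma\big(e^{i\langle\xi,\Phi^+\rangle}-e^{i\langle\xi,\Phi^-\rangle}\big)d\mu\Big|\le Ce^{-c\,\omega(\lambda)}
\qquad\text{for }|\xi|\le c_0\lambda .
\end{equation}
Take $c_0\le1$, so that $a|\xi|\le1$. Write $\xi=(\xi_0,\xi_1,\dots,\xi_q)$ according to the components of $\Phi^\pm$, and expand
\[
\exp\Big(ia\sum_l\rho_l(x)\langle\xi_l,(\cos\theta_l,\sin\theta_l)\rangle\Big)=\sum_{j\in\Z^q}E_j(x)e^{ij\cdot\theta}.
\]
The left side is entire in $\theta$. It is $\cE$-bounded in $x$, uniformly for $|\operatorname{Im}\theta_l|\le1$. Shifting contours shows that the functions $e^{|j|_1}E_j$ are $\cE$-bounded. Also, $E_j$ vanishes outside $K_l$ whenever $j_l\ne0$.

Shrink the neighborhood of each $x$ in Definition~\ref{def:adm} so that it meets only those $K_l$ that contain $x$. Choose a finite partition of unity of class $\cE$ subordinate to these neighborhoods. We may assume that each support lies in a $z^+$-coordinate cube and in a $z^-$-coordinate cube, both contained in the neighborhood. For a member $\chi$ of the partition, we must compare
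\[
I_j^\pm=\int\chi\,E_j\,e^{i\langle\xi_0,U\rangle+i\lambda j\cdot\varphi^\pm}\,d\mu .
\]
Only the indices $j$ covered by Definition~\ref{def:adm} contribute. In case (R), $I_j^+=I_j^-$ because $\lambda$ is an integer.

In case (NR), fix a sign and suppose that $\partial(j\cdot\varphi^\pm)/\partial z_1=n\in\Z\setminus\{0\}$. Multiply $U$ by a cutoff of class $\cE$ that is supported in the cube and equals one on $\operatorname{supp}\chi$. This does not change the integral. On each line parallel to the $z_1$-axis, the phase equals a constant plus $\lambda n s$, where
\[
s=z_1+\frac{\langle\xi_0,U\rangle}{\lambda n}.
\]
For small $c_0$, the map $z_1\mapsto s$ is a diffeomorphism of $\R$ with derivative in $[1/2,3/2]$. These maps and their inverses are $\cE$-bounded. In the variable $s$, the integral over the line is a Fourier transform at frequency $-\lambda n$. The transformed function is $e^{-|j|_1}$ times a member of an $\cE$-bounded family with supports in a fixed compact set. Integrating over the remaining coordinates gives
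\[
|I_j^\pm|\le Ce^{-|j|_1}e^{-c\,\omega(\lambda)}.
\]
Summing over $j$ and $\chi$ proves \eqref{eq:cf}.

\emph{The choice of $B$.} By \eqref{eq:scales}, $\lambda\ge B\sqrt L/\sigma$ and $\lambda\ge BL\log^2L$. The second bound implies $\omega(\lambda)\ge cBL/\log^2B$. For large $B$, estimate \eqref{eq:cf} therefore implies the hypothesis of Lemma~\ref{lem:fourier}, and the two images are indistinguishable.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:shear}}
\begin{proof}
Let $\Gamma$ be the set of automorphisms $A$ of $T\Sigma$, of class $\cE$ and covering the identity, such that $g\approx g(A\cdot,A\cdot)$ for every metric $g$ of class $\cE$. Since $\approx$ is an equivalence relation, $\Gamma$ is a group. Fix an analytic chart. For $i\ne j$ and $f\in\cE$ compactly supported in the chart, put
\[
e_{ij}(f)=I+f\,\partial_i\otimes dx_j .
\]

\emph{Elementary shears belong to $\Gamma$.} By relabeling, it suffices to treat $e_{21}$. First let $f=\chi^2$, with $\chi\in\cE$ compactly supported. The metrics $g_t=g(e_{21}(tf)\cdot,e_{21}(tf)\cdot)$ have a common volume measure, and
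\[
g_{t'}-g_t=2(t'-t)\chi^2\,dx_1\,\beta,\qquad
\beta=g(\partial_2,\cdot)+\tfrac12(t+t')\chi^2g_{22}\,dx_1 .
\]
We have $\beta(\partial_2)=g_{22}>0$. As $t,t'\in[0,1]$ and $x\in\operatorname{supp}\chi$ vary, the covectors $\beta/g_{22}$ form a compact subset of the affine hyperplane $\{\alpha:\alpha(\partial_2)=1\}$. Choose a simplex in this hyperplane whose interior contains that set. Its vertices $\alpha_1,\dots,\alpha_d$ are constant covectors and form a basis. Thus $\beta=\sum_lb_l\alpha_l$, where the $b_l$ are $\cE$-bounded and bounded below by a positive constant near $\operatorname{supp}\chi$. Set
\[
K_l=\operatorname{supp}\chi,\qquad\varphi_l^\pm=\alpha_l(x)\pm\tfrac12x_1,\qquad\rho_l=\chi\sqrt{b_l}.
\]
Since $(d\varphi_l^+)^2-(d\varphi_l^-)^2=2\,dx_1\,\alpha_l$, identity \eqref{eq:path} holds. If $\sum_lj_l=0$, then $j\cdot\varphi^+=j\cdot\varphi^-$. Otherwise $\partial_2(j\cdot\varphi^\pm)=\sum_lj_l$ is a nonzero integer. The system is admissible, so $e_{21}(\chi^2)\in\Gamma$ by Theorem~\ref{th:twist}.

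For general $f$, choose a cutoff $\chi$ equal to one on $\operatorname{supp}f$. Then
\[
f=\Big(\frac{\chi+f}2\Big)^2-\Big(\frac{\chi-f}2\Big)^2.
\]
As $e_{21}(f_1-f_2)=e_{21}(f_1)e_{21}(f_2)^{-1}$, we obtain $e_{21}(f)\in\Gamma$.

\emph{Factorization.} Let $g,g'$ have the same volume measure. Then $g'=g(e^S\cdot,e^S\cdot)$, where $S=\frac12\log(g^{-1}g')$ is trace-free and of class $\cE$. For a finite partition of unity $(\chi_b)$ of class $\cE$ subordinate to charts, and any integer $n\ge1$,
\[
e^S=\prod_b\big(e^{\chi_bS/n}\big)^n .
\]
Each factor $e^{\chi_bS/n}$ has determinant one and equals $I$ outside a compact subset of a chart. For large $n$ it is uniformly close to $I$. Gaussian elimination without pivoting writes it as a product of a unipotent lower triangular, a diagonal and a unipotent upper triangular matrix. All three are of class $\cE$ and equal $I$ outside that compact set.

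The triangular matrices are products of elementary shears. The diagonal matrix is a product of blocks $\operatorname{diag}(u,u^{-1})$ in coordinate planes, with $u>0$. If $\chi=1$ on $\operatorname{supp}(u-1)$, direct multiplication gives
\[
\operatorname{diag}(u,u^{-1})=e_{21}(-\chi/u)\,e_{12}(u-1)\,e_{21}(\chi)\,e_{12}\big((1-u)/u\big).
\]
Hence $e^S\in\Gamma$, and $g\approx g'$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:scale}}
\begin{proof}
\emph{The phases.} Start with an analytic Morse function on $\Sigma$. Add a small function of class $\cE$, constant near each critical point, to make the critical values rational. Then multiply by a suitable constant. We obtain a Morse function $\varphi\in\cE$ that has, in an analytic chart $(x_1,x')$ around each critical point, the form
\[
\varphi=c_*+\epsilon x_1^2+Q(x'),\qquad c_*\in2\pi\Z,\quad\epsilon=\pm1,
\]
with $Q$ a nondegenerate quadratic form. Choose $\delta>0$ so that these charts contain disjoint sets $\{|x_1|\le5\delta,\ |x'|\le5\delta\}$. In each chart choose functions $p,\varsigma\in\cE$ of $x_1$ such that
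\begin{gather*}
p'>0,\qquad p=x_1|x_1|\ \text{ for }|x_1|\ge\delta,\\
|\varsigma|\le1,\qquad\varsigma=0\ \text{ for }|x_1|\le\delta,\qquad\varsigma=\epsilon\operatorname{sign}x_1\ \text{ for }|x_1|\ge2\delta .
\end{gather*}
Define
\[
\varphi_1^-=\varphi,\qquad\varphi_1^+=2\varphi,\qquad\varphi_2^-=p,\qquad\varphi_2^+=2p+\varsigma Q .
\]
For $0<\delta'\le\delta$, let $O_s$ be the union over the critical points of the sets $\{|x_1|<s\delta,\ |x'|<s\delta'\}$. Put $K_1=\Sigma\setminus O_3$ and $K_2=\overline{O_4}$.

As functions of $(x_1,Q)$, the pairs $(\varphi_1^-,\varphi_2^-)$ and $(\varphi_1^+,\varphi_2^+)$ have Jacobian determinants
\[
-p'\qquad\text{and}\qquad4\epsilon x_1\varsigma-4p'-2\varsigma'Q .
\]
On the axis $x'=0$ both are negative, because $p'=2|x_1|$ wherever $\varsigma\ne0$. On the axis we also have $d\varphi_2^+=2\,d\varphi_2^-\ne0$. Choose $\delta'$ so small that throughout $K_2$ both determinants are negative and
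\begin{equation}\label{eq:stretch}
|d\varphi_2^+|_g>|d\varphi_2^-|_g>0 .
\end{equation}

\emph{Admissibility.} The index $j=0$ satisfies (R). For $j\ne0$ we distinguish three kinds of points.

At a point lying in just one set $K_l$, both differentials $d\varphi_l^\pm$ are nonzero. Taking $\varphi_l^\pm$ as a coordinate gives (NR).

At a point of $K_1\cap K_2$ with $x'\ne0$, the forms $dx_1$ and $dQ$ are independent. Hence $d\varphi_1^\pm$ and $d\varphi_2^\pm$ are independent for each sign. Taking the two phases as coordinates gives (NR).

At a point of $K_1\cap K_2$ with $x'=0$, we have $|x_1|\ge3\delta$. Nearby, $\varsigma=\pm1$ is constant and $\varphi=c_*+\varsigma p+Q$. In the coordinates $(p,x')$,
\[
\partial_p(j\cdot\varphi^-)=\varsigma j_1+j_2,\qquad\partial_p(j\cdot\varphi^+)=2(\varsigma j_1+j_2).
\]
If $\varsigma j_1+j_2\ne0$, this is (NR). Otherwise
\[
j\cdot\varphi^-=j_1c_*+j_1Q,\qquad j\cdot\varphi^+=2j_1c_*+j_1Q,
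\]
which is (R).

\emph{The path.} The interiors of $K_1$ and $K_2$ cover $\Sigma$. Choose $r_l\in\cE$ supported in $K_l$ with $r_1^2+r_2^2>0$, and let
\[
\gamma=\sum_{l=1}^2r_l^2\big((d\varphi_l^+)^2-(d\varphi_l^-)^2\big).
\]
By \eqref{eq:stretch}, and since $d\varphi\ne0$ on $K_1$, we have $\operatorname{tr}_g\gamma>0$ everywhere. For every sufficiently small $t_0>0$, the analytic implicit function theorem solves
\[
\det\big(I+s(t,x)\,g^{-1}\gamma\big)=1+t_0t,\qquad s(0,x)=0,\qquad0\le t\le1 .
\]
The solution depends analytically on $t$ and on the entries of $g^{-1}\gamma$. It is therefore of class $\cE$. It also satisfies $\partial_ts>0$. The metrics $g_t=g+s(t,\cdot)\gamma$ have proportional volume measures, and they satisfy \eqref{eq:path} with
\[
\rho_l=r_l\Big(\int_0^1\partial_ts\big(t+u(t'-t),\cdot\big)\,du\Big)^{1/2}.
\]
Theorem~\ref{th:twist} gives $g\approx g_1$, and Theorem~\ref{th:shear} gives $g_1\approx(1+t_0)^{1/d}g$.

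Replacing $(g,\gamma)$ by $(cg,c\gamma)$ shows that the same values of $t_0$ work for every positive multiple of $g$. Finitely many steps, together with the symmetry of $\approx$, complete the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:chain}}
\begin{proof}
By Theorem~\ref{th:scale}, we may assume that the analytic metrics $g,g'$ have equal total volume. Write $d\vol_{g'}=f\,d\vol_g$. Following \citet{Moser1965}, solve $\operatorname{div}_g\nabla u=1-f$, and let $\Psi_t$ be the flow of $\nabla u/(1-t+tf)$. Then $\Psi_t^*\big((1-t+tf)\,d\vol_g\big)$ is constant in $t$.

Elliptic regularity makes $u$ analytic, so $\Psi_1$ is analytic. Thus $\Psi_1^*g'$ is an analytic metric with the same volume measure as $g$. It is linked to $g$ by Theorem~\ref{th:shear}, and it is isometric to $g'$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:pop}}\label{sec:pf-pop}

\subsubsection{Proof of Theorem~\ref{th:stability}}
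\begin{proof}
We use simultaneous polynomial approximation \citep{Bagby2002}. If $r\ge1$ and $f\in C^r(\R^D)$, there is a polynomial $f_m$ of degree at most $m/2$ with
\begin{equation}\label{eq:jackson}
\|f-f_m\|_{C^i(\Omega)}\le Cm^{i-r}\|f\|_{C^r},\qquad i=0,1 .
\end{equation}

\emph{A defining map.} Cover $M$ by a bounded number of balls $B(x_b,1/(16\Lambda))$ with $x_b\in M$. Choose cutoffs $\chi_b\ge0$, bounded in $C^k$ and supported in the doubled balls, whose sum is at most one and equals one on $M$. Decompose $y-x_b=y_b^\top+y_b^\perp$ into its tangential and normal parts at $x_b$, and set
\[
\psi(y)=\Big(1-\sum_b\chi_b(y),\ \big(\chi_b(y)\,(y_b^\perp-f_{x_b}(y_b^\top))\big)_b\Big).
\]
Then $\|\psi\|_{C^k}\le C$ and $\psi=0$ on $M$. Since $|y_b^\perp-f_{x_b}(y_b^\top)|\ge\operatorname{dist}(y,M)$, we also have
\begin{equation}\label{eq:psi}
|\psi(y)|\ge c\operatorname{dist}(y,M)\quad(y\in\Omega),\qquad
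|D\psi(x)z|\ge c|z^\perp|\quad(x\in M,\ z\in\R^D).
\end{equation}
The second inequality follows by differentiating the first along $x+tz$.

\emph{The distance between the manifolds.} On $M$ we have $|\psi_m|\le Cm^{-k}$. The polynomial $|\psi_m|^2$ belongs to $C\mathcal P_m$, so the hypothesis gives $\int|\psi_m|^2dP_{M'}\le Cm^{-2k}$. By \eqref{eq:jackson}, $\|\psi\|_{L^2(M')}\le Cm^{-k}$. Interpolation in the graph charts of $M'$ then yields
\begin{equation}\label{eq:interp}
\|\nabla^{M'}\psi\|_{L^2(M')}\le C\big(m\|\psi\|_{L^2(M')}+m^{1-k}\|\psi\|_{C^k}\big)\le Cm^{1-k}.
\end{equation}

Small balls of radius $r$ centered on $M'$ have $P_{M'}$-mass at least $cr^d$. By \eqref{eq:psi}, and the same argument with $M$ and $M'$ exchanged, their Hausdorff distance tends to zero as $m\to\infty$, uniformly over the class. The reach bound then makes both manifolds graphs over common local planes, and interpolation makes these graphs $C^1$-close. For large $m_0$, the nearest-point projection $\pi$ onto $M$ therefore restricts to a diffeomorphism $M'\to M$. Its inverse has the form $\Psi(x)=x+w(x)$, where $w$ is normal to $M$ and $\|w\|_{C^1}$ is as small as we wish. Since $\pi$ is bounded in $C^{k-1}$ near $M$ and $k\ge3$, we also have $\|w\|_{C^2}\le C$.

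For a unit tangent vector $v$ at $x$,
\[
\partial_v(\psi\circ\Psi)=D\psi(x+w)(v+\partial_vw)=D\psi(x)\,\partial_vw+O(|w|).
\]
The tangential part of $\partial_vw$ is $O(|w|)$, because $\langle\partial_vw,u\rangle=-\langle w,\Pi(u,v)\rangle$ for tangent $u$. Hence \eqref{eq:psi} and \eqref{eq:interp} give
\begin{equation}\label{eq:w}
\|w\|_{L^2}\le Cm^{-k},\qquad\|dw\|_{L^2}\le Cm^{1-k}.
\end{equation}
The change of metric is
\begin{equation}\label{eq:gamma}
\gamma(u,v)=-2\langle w,\Pi(u,v)\rangle+\langle\partial_uw,\partial_vw\rangle .
\end{equation}
Thus $|\gamma|+|\nabla\gamma|\le C(|w|+|dw|)$, which proves the pointwise bound and the $H^1$ bound. Write $\Psi^*P_{M'}=J\,P_M$. The bound on $\gamma$ gives $\|J-1\|_{L^2}\le Cm^{1-k}$.

\emph{Averages of the metric.} Let $\|T\|_{C^{k-2}}\le1$. By \eqref{eq:w} and \eqref{eq:gamma}, it remains to bound $\int\langle V,w\rangle\,dP_M$, where $V=-2T^{ab}\Pi_{ab}$ is a normal field bounded in $C^{k-2}$. With $P_T$ the tangential projection, put
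\[
\zeta=D\psi\,\big(D\psi^{\mathsf T}D\psi+P_T\big)^{-1}V\qquad\text{on }M .
\]
By \eqref{eq:psi}, $\zeta$ is bounded in $C^{k-2}$ and $D\psi^{\mathsf T}\zeta=V$. Extend $\zeta$ to $\R^D$ with a comparable bound, using $\pi$ and a cutoff. Then $\langle\zeta,\psi\rangle\circ\Psi=\langle V,w\rangle+O(|w|^2)$, so
\[
\int\langle\zeta,\psi\rangle\,dP_{M'}=\int\langle V,w\rangle\,dP_M+O(m^{1-2k}).
\]
Let $e=\langle\zeta_m,\psi-\psi_m\rangle$. Since $\psi$ vanishes on $M$, the left side equals
\[
\int\langle\zeta-\zeta_m,\psi\rangle\,dP_{M'}+\int e\,d(P_{M'}-P_M)+\int\langle\zeta_m,\psi_m\rangle\,d(P_{M'}-P_M).
\]
The first term is $O(m^{2-k}m^{-k})$. The third is $O(m^{-2k})$ by hypothesis. For the second, \eqref{eq:jackson} gives $|e|\le Cm^{-k}$ and $|\nabla e|\le Cm^{1-k}$ on $\Omega$. Therefore
\[
\Big|\int\big(J\,e\circ\Psi-e\big)\,dP_M\Big|\le Cm^{1-k}\|w\|_{L^1}+Cm^{-k}\|J-1\|_{L^1}\le Cm^{1-2k}.
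\]
All three terms are $O(m^{2-2k})$, as required.
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:stability}}
\begin{proof}
The graph charts bound the volume from above and below, and they bound the curvature. Using $r+1$ disjointly supported test functions in one chart bounds $\nu_r$.

Identify $g'$ with $g+\gamma$ through $\Psi$. By Theorem~\ref{th:stability}, any expression of the form
\begin{equation}\label{eq:form}
\int\langle\gamma,T\rangle\,d\vol_g+O(\|\gamma\|_{H^1}^2),\qquad\|T\|_{C^{k-2}}\le C,
\end{equation}
is $O(m^{2-2k})$. The change in volume has this form with $T=g/2$.

For $\mathcal S$, let $K=O(|\nabla\gamma|)$ be the difference of the two Levi-Civita connections. Then
\[
\operatorname{Ric}'_{ab}=\operatorname{Ric}_{ab}+\nabla_cK^c_{ab}-\nabla_aK^c_{cb}+O(|K|^2).
\]
Contract with $(g')^{ab}$, integrate against $d\vol_{g'}$, and integrate the derivative terms by parts. This gives
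\[
\mathcal S(g')=\int(g')^{ab}\operatorname{Ric}_{ab}\,d\vol_{g'}+O(\|\nabla\gamma\|_{L^2}^2).
\]
So $\mathcal S(g')-\mathcal S(g)$ has the form \eqref{eq:form} with $T=\frac12\operatorname{Scal}g-\operatorname{Ric}$. The Gauss equation bounds this tensor in $C^{k-2}$.

Finally, let $u$ have unit $L^2$ norm and lie in the span of the first $r+1$ eigenfunctions of $g$. In graph charts the metric is bounded in $C^{k-1}$, so Schauder estimates give $\|u\|_{C^{k-1}}\le C$. When $g$ is replaced by $g'$, the changes in $\int u^2\,d\vol$ and $\int|du|^2\,d\vol$ have the form \eqref{eq:form}, with
\[
T=\tfrac12u^2g\qquad\text{and}\qquad T=\tfrac12|du|^2g-du\otimes du,
\]
respectively. The min--max principle gives $\nu_r(M')\le\nu_r(M)+Cm^{2-2k}$. Exchanging $M$ and $M'$ gives the reverse bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sample}}\label{sec:pf-sample}

\subsubsection{Proof of Theorem~\ref{th:dichotomy}}
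\begin{proof}
(i) Take $m=m_0$. By Theorem~\ref{th:stability}, members of $\cM(\Lambda)$ with sufficiently close moment vectors are diffeomorphic. These vectors lie in a bounded subset of a finite-dimensional space. Hence only finitely many diffeomorphism types occur, and $F$ is bounded on the class.

In the definition of $\widetilde M$, replace $\widetilde t_\alpha$ by the median of the means of $T_\alpha^\sharp$ over blocks of a fixed size. Fix $\epsilon>0$. By Lemma~\ref{lem:moments} and Chebyshev's inequality, the block size can be chosen so that each block mean has error at most $\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, all the medians then have error at most $\epsilon$ with probability at least $1-Ce^{-cN}$. For small $\epsilon$ and large $N$, inequality \eqref{eq:mindist} gives $\delta_{m_0}(M,\widetilde M)\le m_0^{-2k}$ on this event. Then $F(\widetilde M)=F(M)$. Bounded values of $N$ are absorbed into $C$.

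(ii) There are smooth metrics $g,g'$ on some $\Sigma$ with $F(g)\ne F(g')$. Choose analytic metrics $g_n\to g$ and $g_n'\to g'$ in $C^\infty$.

Suppose first that $F(g_n)\not\to F(g)$. By Lemma~\ref{lem:nash}, for large $n$ the metrics $g_n$ have isometric embeddings that converge in $C^k$ to one of $g$, with all images in a fixed class $\cM(\Lambda_0)$. The uniform measures converge weakly, so for each $\sigma$ the noisy densities converge in total variation. For every $N$ and $\sigma$, inequality \eqref{eq:lecam} now gives
\[
4\,\cR_{\Lambda_0}(F)\ge\limsup_n|F(g_n)-F(g)|>0 .
\]
Since $\ell\le1$, the claim follows. The same argument applies if $F(g_n')\not\to F(g')$.

In the remaining case, $F(g_n)\ne F(g_n')$ for some $n$. These two metrics are linked by Theorem~\ref{th:chain}, and \eqref{eq:chain} gives the claim for some $\Lambda_0$. The risk is nondecreasing in $\Lambda$.
\end{proof}

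\subsubsection{Proof of Theorem~\ref{th:rates}}
\begin{proof}
\emph{Upper bound.} Let $m=\lfloor c_1/h\rfloor$. Since $F$ is bounded and $h\le L^{-1/2}$, we may assume that $N$ is large enough for $m\ge m_0$. Lemma~\ref{lem:moments} and \eqref{eq:mindist} give
\[
\E\,\delta_m(M,\widetilde M)\le Cm^{2D}N^{-3/8}.
\]
We have $m\le CL/\sigma\le CLN^\eta$ and $(2D+4k)\eta=1/4$. Markov's inequality therefore yields
\[
\mathbb P\big(\delta_m(M,\widetilde M)>m^{-2k}\big)\le Cm^{2D+2k}N^{-3/8}\le Cm^{-2k}.
\]
By Corollary~\ref{co:stability}, $\E|F(\widetilde M)-F(M)|\le Cm^{2-2k}\le Ch^{2k-2}$.

\emph{Lower bound.} Let $\lambda=\lceil B/h\rceil$ with $B$ large, and let $a=\lambda^{-k}$. Take $R=2r$ if $F=\nu_r$, and $R=2$ otherwise. The function
\[
H(v,a,b)=\frac1{2\pi}\int_0^{2\pi}\frac{\sqrt{v^2-b\sin^2s}}{R+a\cos s}\,ds
\]
satisfies $H=1$, $\partial_vH>0$ and $\partial_bH<0$ at $(R,0,0)$. Thus $H=1$ defines a smooth function $v(a,b)$ near the origin, with $\partial_bv\ge c>0$. For $n\in\{\lambda,2\lambda\}$, put $v_n=v(a,a^2n^2)$. Then
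\begin{equation}\label{eq:vgap}
v_{2\lambda}-v_\lambda\ge c\,\lambda^{2-2k}.
\end{equation}

Define a plane curve $z_n(\theta)=(R+a\cos n\theta)\,e^{i\alpha_n(\theta)}$ by $\alpha_n(0)=0$ and
\[
\alpha_n'(\theta)=\frac{\sqrt{v_n^2-a^2n^2\sin^2n\theta}}{R+a\cos n\theta}.
\]
It has constant speed $v_n$. Since $H=1$, the function $\alpha_n(\theta)-\theta$ has period $2\pi/n$. Moreover, $\alpha_n'-1$ is a smooth function of $n\theta$ whose derivatives in that variable, including the zeroth, are $O(\lambda^{-k})$. The curves are therefore closed, bounded in $C^k$, and $C^1$-close to the circle of radius $R$.

Let $M_n\subset\R^{d+2}$ be the product of this curve with the unit sphere $S^{d-1}$. For large $B$, both products lie in a class $\cM(\Lambda)$ with $\Lambda$ independent of $B$. Intrinsically, $M_n$ is the product of a circle of radius $v_n$ with $S^{d-1}$. Hence
\[
\vol(M_n)=2\pi v_n\vol(S^{d-1}),\qquad\mathcal S(M_n)=(d-1)(d-2)\vol(M_n).
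\]
If $F=\nu_r$, the choice of $R$ gives $\nu_r(M_n)=\lceil r/2\rceil^2/v_n^2$. In each case \eqref{eq:vgap} shows that $|F(M_{2\lambda})-F(M_\lambda)|\ge c\lambda^{2-2k}$.

The uniform measures on both curves are invariant under rotation by $2\pi/\lambda$, and they give the same law to $|z|$. Their moments of $z^i\bar z^j$ therefore agree for $i+j<\lambda$. So $P_{M_\lambda}$ and $P_{M_{2\lambda}}$ have the same moments of degree less than $\lambda$. By Taylor's formula, their characteristic functions differ by at most $2(e\Lambda|\xi|/\lambda)^\lambda$.

Let $A$ be as in Lemma~\ref{lem:fourier}, and put $u=\sigma\sqrt L$. For $|\xi|\le A\sqrt L/\sigma$ and $B\ge e\Lambda A$,
\[
\frac{e\Lambda|\xi|}{\lambda}\le\frac{\log(1+u)}u\le(1+u)^{-1/2}.
\]
The difference is thus at most $2(1+u)^{-\lambda/2}\le2N^{-B/2}$. For large $B$ the two manifolds are indistinguishable, and \eqref{eq:lecam} completes the proof.
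\end{proof}

\appendix

\section{Proof of Lemmas in Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:fourier}}
\begin{proof}
Let $f$ be the difference of the two noisy densities. Plancherel's theorem, with the integral split at $|\xi|=A\sqrt L/\sigma$, gives
\[
\|f\|_2^2\le C\sigma^{-D}\big(N^{-2A}+N^{-A^2/2}\big).
\]
Both manifolds lie in $B(0,\Lambda)$ and $\sigma\le1$, so $\|(1+|y|)^{2D}f\|_2\le C\sigma^{-D/2}$. Two applications of the Cauchy--Schwarz inequality give
\[
\|f\|_1\le C\|(1+|y|)^Df\|_2\le C\|f\|_2^{1/2}\,\|(1+|y|)^{2D}f\|_2^{1/2}.
\]
Since $\sigma\ge1/N$ and $N\ge16$, the right side is at most $N^{-2}$ for large $A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nash}}
\begin{proof}
We follow the perturbation argument of \citet{Gunther1989}, with the reduction to a torus used in \citet{Tao2016}, and carry it out in weighted Fourier algebras.

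\emph{Reduction to a torus.} Let $n=2d+1$ and embed $\Sigma$ analytically in a small ball of $\mathbb T^n=(\R/2\pi\Z)^n$. Let $\pi$ be the nearest-point projection onto $\Sigma$. Let $\chi\in\cE$ be a cutoff with values in $[0,1]$, supported in a tubular neighborhood and equal to one near $\Sigma$. A metric $G$ on $\Sigma$ is the restriction of the torus metric
\[
\overline G=\chi\big(\pi^*G+(\mathrm{id}-\pi)^*g_E\big)+(1-\chi)g_E .
\]
This extension is $C^\infty$-continuous and preserves $\cE$-boundedness. Define
\[
u=\delta\big((e^{ix_a})_a,(e^{i(x_a+x_b)})_{a<b}\big)\in\R^{n(n+1)},\qquad
u_0=\delta(e^{ix_a})_a\in\R^{2n}.
\]
The vectors $\partial_iu$ and $\partial_{ij}u$, $i\le j$, are linearly independent at every point. Indeed, a linear relation would give a linear form and a quadratic form that vanish on all $e_a$ and $e_a+e_b$. Therefore $v\mapsto(\partial_iu\cdot v,\ \partial_{ij}u\cdot v)$ has a right inverse $R(x)$ that is analytic in $x$.

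\emph{The perturbation equation.} For $v:\mathbb T^n\to\R^{n(n+1)}$, set
\begin{align*}
B_i(v)&=-(1-\Delta)^{-1}(\Delta v\cdot\partial_iv),\\
B_{ij}(v)&=(1-\Delta)^{-1}\Big(\partial_iv\cdot\partial_jv+2\Delta v\cdot\partial_{ij}v-2\sum_l\partial_{il}v\cdot\partial_{jl}v\Big).
\end{align*}
Applying $1-\Delta$ verifies the identity $\partial_iv\cdot\partial_jv=\partial_iB_j+\partial_jB_i+B_{ij}$. It follows that $(u+v)^*g_E=u^*g_E+\gamma$ whenever
\begin{equation}\label{eq:gunther}
v=R\big(-B_i(v),\ \tfrac12(B_{ij}(v)-\gamma_{ij})\big).
\end{equation}

For a weight $W\ge1$ with $W(\xi+\xi')\le W(\xi)W(\xi')$, define
\[
\|f\|_W=\sum_{\xi\in\Z^n}(1+|\xi|)^kW(\xi)|\widehat f(\xi)|,
\]
and write $\|f\|_*$ when $W=1$. This is a Banach algebra norm, and it remains one with $k-2$ in place of $k$. Since $(1-\Delta)^{-1}$ gains two powers of $1+|\xi|$, the maps $B_i$ and $B_{ij}$ come from bounded bilinear maps, with bounds independent of $W$.

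Consequently, there is $\epsilon_0>0$, depending only on $u$ and $k$, with the following property. If
\begin{equation}\label{eq:small}
\|R\|_W\le2\|R\|_*\qquad\text{and}\qquad\|\gamma\|_W\le2\epsilon_0,
\end{equation}
then the right side of \eqref{eq:gunther} is a contraction on a ball about zero whose radius is independent of $W$. The iteration starting at zero converges to a solution $v$ with $\|v\|_W\le C$, which is Lipschitz in $\gamma$. The iterates, and hence $v$, do not depend on $W$.

\emph{The embeddings.} Given a smooth metric $g$, choose $\delta$ so that $\overline g-u^*g_E-u_0^*g_E$ is positive definite. By \citet{Nash1956}, every closed smooth Riemannian $n$-manifold embeds smoothly and isometrically in $\R^{n(3n+11)/2}$. Apply this to the latter metric, and approximate the embedding in $C^\infty$ by a trigonometric polynomial $V$. We can thus arrange that
\[
\gamma(G)=\overline G-u^*g_E-u_0^*g_E-V^*g_E
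\]
satisfies $\|\gamma(g)\|_*<\epsilon_0$. Put $\mathcal U=\{G:\|\gamma(G)\|_*<\epsilon_0\}$. For $G\in\mathcal U$, let $v$ be the solution with $\gamma=\gamma(G)$, and set
\[
U_G=(u+v,\ u_0,\ V)\big|_\Sigma .
\]
This map is isometric, and its target has dimension $n(5n+17)/2=D_1$. Part (a) holds because $\|\cdot\|_*$ controls the $C^k$ norm and $u_0$ is a fixed embedding.

For any $r\ge1$, the weight $W=(1+\kappa|\xi|)^r$ satisfies \eqref{eq:small} for small $\kappa>0$, by dominated convergence. Hence $v$ is smooth. If $G$ ranges over an $\cE$-bounded subset of $\mathcal U$, the Fourier coefficients of $R$ and $\gamma(G)$ are at most $Ce^{-c\,\omega(|\xi|)}$. Dominated convergence then gives \eqref{eq:small} for $W=e^{\kappa\omega(|\xi|)}$, with a single $\kappa>0$ for the whole subset. The bound $\|v\|_W\le C$ proves (b).
\end{proof}

\section{Proof of the Lemma in Section~\ref{sec:sample}}\label{app:sample}

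\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
The coordinates of $W=Z+iZ'$ are independent and rotation invariant in $\mathbb C$. Thus $\E\,W^\alpha=0$ for $\alpha\ne0$, and $\E\,p(x+\sigma W)=p(x)$. This proves unbiasedness.

Bernstein's inequality states that a polynomial of degree $m$ bounded by one on $[-1,1]$ is at most $|\zeta+\sqrt{\zeta^2-1}|^m$ in modulus at $\zeta\in\mathbb C$, where the branch of larger modulus is taken. For real $|x|\le1/2$ and $\zeta=x+z$, we have $\log|\zeta+\sqrt{\zeta^2-1}|\le C\log(1+|z|)$. Apply this in each coordinate and use Jensen's inequality. We obtain
\[
\E\,p^\sharp(Y)^2\le\E\,|p(X+\sigma W)|^2\le\E\,(1+\sigma|W|)^{C_1m},
\]
with $C_1=C_1(D)$. Since $\sigma\le1$, the right side is bounded in terms of $m$ and $D$.

Concavity of the logarithm gives
\[
\log(1+\sigma|W|)\le\log(1+\sigma\sqrt L)\,\max\{1,|W|/\sqrt L\}\le h\,(L+|W|^2).
\]
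If $c_1=1/(4C_1)$ and $m\le c_1/h$, the second moment is therefore at most $e^{L/4}\,\E\,e^{|W|^2/4}=2^DN^{1/4}$.
\end{proof}

\end{document}
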